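# On Sketching for Gaussian Process Regression: An Elementary Proof of the Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian process regression (GPR) can be accelerated by replacing the kernel matrix with a Nyström sketch whose columns are sampled by ridge leverage scores. Malaviya et al. (2026) bound the resulting error in the predictive mean, the predictive variance and the negative log marginal likelihood. Their argument imports a sampling theorem that rests on the matrix Bernstein inequality, and through it on Lieb's concavity theorem. We prove all three bounds without importing any concentration theorem or trace inequality. The probabilistic step comes from one scalar Taylor estimate, averaged over two eigenbases. The deterministic step places the sketched covariance between two commuting matrices. The error bounds are unchanged, and the required sketch size is slightly smaller. We also state the parameter conditions that the original theorems leave implicit, and show that the theorems are false if these are simply omitted.

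## 1 Introduction

Gaussian processes provide predictions together with uncertainty estimates, at a cost that is cubic in the number of observations (Rasmussen & Williams, 2005). Sketching lowers this cost. This note shows that little machinery is needed to prove that it also preserves accuracy.

**Gaussian Process Regression.** We observe $y_i=f(x_i)+\xi_i$ for $i=1,\dots,n$. Here $f$ is a centered Gaussian process with kernel $k$, and the $\xi_i$ are independent $\mathcal N(0,\sigma_\xi^2)$ noise variables. Throughout, $\lambda=\sigma_\xi^2>0$ and $K_{ij}=k(x_i,x_j)$.

**Prediction at Test Time.** For a test input $x_*$, put $k_*=(k(x_i,x_*))_{i\le n}$. The posterior of $f(x_*)$ has mean and variance

$$\mu(x_*)=k_*^\top(K+\lambda I)^{-1}y,\qquad \operatorname{Var}(x_*)=k(x_*,x_*)-k_*^\top(K+\lambda I)^{-1}k_*. \tag{1}$$

**Learning via Marginal Likelihood.** Hyperparameters are fitted by minimizing the negative log marginal likelihood (NLML)

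$$\mathcal L(K)=\tfrac12y^\top(K+\lambda I)^{-1}y+\tfrac12\log\det(K+\lambda I)+\tfrac n2\log 2\pi. \tag{2}$$

## 2 Nyström Sketching for Kernel Approximation in GPR

**Nyström approximation.** Given $S\in\mathbb R^{n\times m}$ and $\gamma>0$, the sketched kernel matrix is

$$L_\gamma=KS(S^\top KS+\gamma I)^{-1}S^\top K.$$

Substituting $L_\gamma$ for $K$ in (1) and (2), with $k_*$ unchanged, defines $\mu_S$, $\operatorname{Var}_S$ and $\mathcal L(L_\gamma)$.

**Our Contributions.** The main result of Malaviya et al. (2026) consists of their Theorems 2, 3 and 4, which bound the errors in these three quantities. We reprove it as follows.

1. We replace the matrix Bernstein inequality and its prerequisites by two short lemmas (Lemmas 4 and 5). Sampling only has to be controlled from one side, and every sample is positive semidefinite. In this situation a second-order expansion of the scalar exponential suffices, with no loss in the constant. We do not use Lieb's theorem, the Golden–Thompson inequality, the matrix logarithm, or derivatives of matrix functions.

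2. We read all three error bounds from one chain $\Delta_D^{-1}\preceq B\preceq A$ whose ends are diagonal (Lemma 6). The variance and NLML bounds then become scalar computations.

3. The second point also repairs the original variance proof. That proof applies semidefinite inequalities to single factors inside a product of noncommuting matrices, which the semidefinite order does not permit.

**Scope of novelty.** The three error bounds are due to Malaviya et al. (2026), as is the resolvent argument for the mean. The Woodbury computation in Lemma 6 goes back to Bach (2013) and El Alaoui & Mahoney (2015), and Malaviya et al. use it too. The statements of Lemmas 4 and 5 follow from known, deeper results. Our contribution is their direct derivation and the resulting complete proof.

## 3 Related Work

*Ridge leverage scores* were introduced for kernel ridge regression by El Alaoui & Mahoney (2015). Their Theorem 2, deduced from the matrix Bernstein inequality, is the probabilistic input of Malaviya et al. (2026). Musco & Musco (2017) give a fast recursive sampler, which Burt et al. (2020) apply to sparse variational GPR.

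*Matrix concentration* through the trace exponential originates with Ahlswede & Winter (2002), who use the Golden–Thompson inequality. Tropp (2012) uses the concavity theorem of Lieb (1973), and this remains the route in the recent survey of Tropp (2026). In the same framework, Tropp (2025, Appendix A) obtains lower tails of positive semidefinite sums from $e^{-x}\le1-x+x^2/2$. We borrow the idea of a compensated trace exponential from proofs of the matrix Freedman inequality (Oliveira, 2009; Tropp, 2011).

*Elementary trace methods* are the closest to ours. Averaging a scalar inequality over two eigenbases is the generalized Klein inequality (Petz, 1994). Mackey et al. (2014) use it to prove a mean value trace inequality, and so also avoid Lieb and Golden–Thompson. They then construct an exchangeable pair, bound its conditional variance and integrate a differential inequality. Lemma 4 is a second-order relative of their trace inequality, and it lets us replace those three steps by a one-line induction. Estimates like Lemma 4 also underlie matrix multiplicative weights. There they are derived from Golden–Thompson (Arora & Kale, 2016) or from Hessian bounds (Nesterov, 2007; Carmon et al., 2019).

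## 4 Algorithm

Let $K=U\Sigma U^\top\ne0$, where $U$ is orthogonal and $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_n)\succeq0$.

**Definition 1.** *The ridge leverage scores at level $s>0$, and the effective dimension, are*

$$l_i(s)=\sum_{j=1}^n\frac{\sigma_j}{\sigma_j+s}U_{ij}^2,\qquad d_{\rm eff}=\sum_{i=1}^n l_i(\lambda).$$

**Sampling.** Fix $\beta\in(0,1]$ and a probability vector $p$ with $p_i\ge\beta\,l_i(\lambda)/d_{\rm eff}$. Draw $i_1,\dots,i_m$ independently from $p$, and let column $j$ of $S$ be $e_{i_j}/\sqrt{mp_{i_j}}$. The case $\beta=1$ is Algorithm 1 of Malaviya et al. (2026).

## 5 Theoretical Guarantees

We fix the common assumptions and then state the three bounds. Appendices A–D contain the entire proof.

**Setup.** Let $\gamma>0$ and $t,\delta\in(0,1)$. Put $\alpha=U^\top k_*$ and

$$\Phi=\Sigma(\Sigma+\gamma I)^{-1},\qquad D=\Phi-\Phi^{1/2}U^\top SS^\top U\Phi^{1/2},\qquad \Delta_D=\Big(\Sigma+\lambda I-\frac{\gamma}{1-t}\Phi\Big)^{-1}.$$

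Assume that $\Delta_D$ exists and is positive definite, and that

$$m\ \ge\ \frac{2}{t^2}\,\max\Big\{1,\frac\lambda\gamma\Big\}\,\frac{d_{\rm eff}}{\beta}\,\log\frac n\delta. \tag{3}$$

All three theorems hold on the single event $\{\lambda_{\max}(D)\le t\}$, simultaneously for all $y$ and $x_*$. Condition (3) is used only to give this event probability at least $1-\delta$.

**Comparison with the original hypotheses.** Malaviya et al. require

$$m\ge8\Big(\frac{d_{\rm eff}}\beta+\frac16\Big)\log\frac n\delta. \tag{4}$$

This is the sample size of El Alaoui & Mahoney for $t=1/2$, with scores computed at level $\gamma=\lambda$. It implies (3) for those values, and more generally for all $t\ge1/2$ and $\gamma\ge\lambda$. Positivity of $\Delta_D$ is used tacitly in the original proofs, where a semidefinite inequality is inverted. Appendix E shows that the original statements fail if $t$, $\gamma$ or the sign of $\Delta_D$ is left unrestricted.

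### 5.1 Predictive Mean Estimation using Sketching

**Theorem 1** (Predictive mean). *Under the Setup, with probability at least $1-\delta$,*

$$|\mu(x_*)-\mu_S(x_*)|\le\frac{\gamma}{1-t}\sqrt{\sum_{i=1}^n\frac{\alpha_i^2}{(\sigma_i+\lambda)^2}}\;\|y\|_2\;\lambda_{\max}(\Delta_D).$$

### 5.2 Predictive Variance Estimation using Sketching

**Theorem 2** (Predictive variance). *Under the Setup, with probability at least $1-\delta$,*

$$0\le\operatorname{Var}(x_*)-\operatorname{Var}_S(x_*)\le\frac{\gamma}{1-t}\,\|\alpha^\top\Delta_D\|_2\sqrt{\sum_{i=1}^n\frac{\alpha_i^2}{(\sigma_i+\lambda)^2}}.$$

### 5.3 Negative Log Marginal Likelihood Approximation

**Theorem 3** (NLML). *Under the Setup, with probability at least $1-\delta$,*

$$|\mathcal L(K)-\mathcal L(L_\gamma)|\le\frac{\gamma}{2(1-t)}\left[\frac{\|y\|_2^2\,\lambda_{\max}(\Delta_D)}{\lambda_{\min}(K+\lambda I)}+\operatorname{Tr}(\Delta_D)\right].$$

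*The bound remains true with the smaller quantity $\operatorname{Tr}(\Phi\Delta_D)$ in place of $\operatorname{Tr}(\Delta_D)$.*

### 5.4 Interpretation of $\Delta_D$

In the eigenbasis of $K$, the matrix $\Delta_D^{-1}$ is a diagonal lower bound for $L_\gamma+\lambda I$. Put $c=\gamma/(1-t)$. By the AM–GM inequality, its entries satisfy

$$\sigma_i+\lambda-\frac{c\sigma_i}{\sigma_i+\gamma}=\lambda-\gamma-c+(\sigma_i+\gamma)+\frac{c\gamma}{\sigma_i+\gamma}\ \ge\ \lambda-(\sqrt c-\sqrt\gamma)^2.$$

Hence for $t=1/2$ and $\lambda\le\gamma<(3+2\sqrt2)\lambda$, the Setup holds for every $K$ as soon as $m\ge8(d_{\rm eff}/\beta)\log(n/\delta)$.

## 6 Conclusion

The guarantees for ridge leverage score sketching in GPR follow from the spectral theorem, scalar calculus and Markov's inequality. A one-sided estimate controls the sampling. A comparison with diagonal matrices then transfers that control to the mean, the variance and the likelihood.

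## A Appendix

### A.1 Common Theoretical Setup

We write $\|\cdot\|$ for the operator norm. If $0\prec P\preceq P'$, then all eigenvalues of $P^{-1/2}P'P^{-1/2}$ are at least $1$. Consequently $P'^{-1}\preceq P^{-1}$ and $\det P\le\det P'$. We use these two facts freely.

**Lemma 4** (Tangent bounds). *For symmetric matrices $G$ and $Y$,*

$$\operatorname{Tr}e^{G-Y}\ \ge\ \operatorname{Tr}e^G-\operatorname{Tr}(Ye^G). \tag{5}$$

*If moreover $0\preceq Y\preceq\rho I$, then*

$$\operatorname{Tr}e^{G-Y}\ \le\ \operatorname{Tr}e^G-(1-\rho/2)\operatorname{Tr}(Ye^G). \tag{6}$$

*Proof.* For real $a,b$, Taylor's formula gives

$$e^b-e^a+(a-b)e^a=(a-b)^2\int_0^1(1-s)\,e^{(1-s)a+sb}\,ds.$$

Since $e^{(1-s)a+sb}\le(1-s)e^a+se^b$, it follows that

$$0\le e^b-e^a+(a-b)e^a\le(a-b)^2\big(\tfrac13e^a+\tfrac16e^b\big). \tag{7}$$

Let $(a_i,u_i)$ and $(b_j,v_j)$ be orthonormal eigensystems of $G$ and $G-Y$, and put $w_{ij}=(u_i^\top v_j)^2$. We have $u_i^\top Yv_j=(a_i-b_j)\,u_i^\top v_j$. So for $r=0,1,2$, Parseval's identity gives

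$$\sum_jw_{ij}(a_i-b_j)^r=u_i^\top Y^ru_i,\qquad \sum_iw_{ij}(a_i-b_j)^r=v_j^\top Y^rv_j.$$

Thus summing over the pairs $(a,b)=(a_i,b_j)$ with weights $w_{ij}$ turns $(a-b)^re^a$ into $\operatorname{Tr}(Y^re^G)$, and $(a-b)^re^b$ into $\operatorname{Tr}(Y^re^{G-Y})$. Applied to (7), this yields

$$0\le\operatorname{Tr}e^{G-Y}-\operatorname{Tr}e^G+\operatorname{Tr}(Ye^G)\le\tfrac13\operatorname{Tr}(Y^2e^G)+\tfrac16\operatorname{Tr}(Y^2e^{G-Y}). \tag{8}$$

The left inequality is (5). Applied to $(a-b)e^b\le(a-b)e^a$, the same summation yields $\operatorname{Tr}(Ye^{G-Y})\le\operatorname{Tr}(Ye^G)$. If $0\preceq Y\preceq\rho I$, then $Y^2\preceq\rho Y$, so the right side of (8) is at most $(\frac\rho3+\frac\rho6)\operatorname{Tr}(Ye^G)$. This is (6). $\square$

**Lemma 5** (Sampling). *Let $R=\max\{l_i(\gamma)/p_i:p_i>0\}$. Then*

$$\Pr\{\lambda_{\max}(D)\ge t\}\le n\exp\Big(-\frac{mt^2}{2R\|\Phi\|}\Big).$$

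*Under (3), the right side is at most $\delta$.*

*Proof.* The vectors $\psi_i=\Phi^{1/2}U^\top e_i$ satisfy $\sum_i\psi_i\psi_i^\top=\Phi$. Since $\frac{\sigma+\lambda}{\sigma+\gamma}\le\max\{1,\lambda/\gamma\}$ for $\sigma\ge0$,

$$\|\psi_i\|_2^2=l_i(\gamma)\le\max\{1,\lambda/\gamma\}\,\frac{d_{\rm eff}}\beta\,p_i. \tag{9}$$

In particular, $\psi_i=0$ whenever $p_i=0$. The independent matrices $Z_j=\psi_{i_j}\psi_{i_j}^\top/p_{i_j}$ therefore satisfy

$$0\preceq Z_j\preceq RI,\qquad \mathbb EZ_j=\Phi,\qquad D=\Phi-\frac1m\sum_{j=1}^mZ_j.$$

Put $\theta=t/(R\|\Phi\|)$ and $g=\theta(1-\theta R/2)$. Define $H_0=0$ and $H_j=H_{j-1}+g\Phi-\theta Z_j$. Condition on $Z_1,\dots,Z_{j-1}$ and set $G=H_{j-1}+g\Phi$. Using (6) with $Y=\theta Z_j$, and then (5) with $Y=g\Phi$,

$$\mathbb E\big[\operatorname{Tr}e^{H_j}\,\big|\,Z_1,\dots,Z_{j-1}\big]\ \le\ \operatorname{Tr}e^G-g\operatorname{Tr}(\Phi e^G)\ \le\ \operatorname{Tr}e^{H_{j-1}}.$$

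Hence $\mathbb E\operatorname{Tr}e^{H_m}\le n$. Now $H_m=m\theta D-\frac12m\theta^2R\,\Phi$. So $\lambda_{\max}(D)\ge t$ forces

$$\operatorname{Tr}e^{H_m}\ge\exp\big(m\theta t-\tfrac12m\theta^2R\|\Phi\|\big)=\exp\Big(\frac{mt^2}{2R\|\Phi\|}\Big),$$

and Markov's inequality gives the tail bound. The last claim follows from (9) and $\|\Phi\|\le1$. $\square$

**Remark.** Theorem 2 of El Alaoui & Mahoney (2015) gives, at best, the same tail bound with $R+t/3$ in place of $R$. Lemma 5 therefore covers every choice of parameters that their theorem covers.

From now on we work in the eigenbasis of $K$. Put

$$c=\frac\gamma{1-t},\qquad A=\Sigma+\lambda I,\qquad B=U^\top L_\gamma U+\lambda I,\qquad \tilde y=U^\top y.$$

The matrices $A$, $\Phi$ and $\Delta_D=(A-c\Phi)^{-1}$ are diagonal.

**Lemma 6** (Diagonal comparison). *If $\lambda_{\max}(D)\le t$ and $\Delta_D\succ0$, then*

$$\Delta_D^{-1}=A-c\Phi\ \preceq\ B\ \preceq\ A, \tag{10}$$

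$$0\ \preceq\ B^{-1}-A^{-1}\ \preceq\ c\,\Delta_DA^{-1}. \tag{11}$$

*Proof.* Let $V=\Sigma^{1/2}U^\top S$. The identity $I-V(V^\top V+\gamma I)^{-1}V^\top=\gamma(VV^\top+\gamma I)^{-1}$ gives

$$A-B=\gamma\,\Sigma^{1/2}(VV^\top+\gamma I)^{-1}\Sigma^{1/2}\succeq0. \tag{12}$$

Multiplying $D\preceq tI$ on both sides by $(\Sigma+\gamma I)^{1/2}$ gives $\Sigma-VV^\top\preceq t(\Sigma+\gamma I)$, that is,

$$VV^\top+\gamma I\succeq(1-t)(\Sigma+\gamma I). \tag{13}$$

Inserting (13) into (12) gives $A-B\preceq c\Phi$, which proves (10). Inverting (10),

$$0\preceq B^{-1}-A^{-1}\preceq\Delta_D-A^{-1}=c\,\Phi\Delta_DA^{-1}\preceq c\,\Delta_DA^{-1}.\qquad\square$$

By Lemmas 5 and 6, relations (10) and (11) hold with probability at least $1-\delta$. Appendices B–D take place on this event.

## B Predictive Mean Estimation using Sketching

*Proof of Theorem 1.* By (10), $\|A-B\|\le c$ and $\|B^{-1}\|\le\lambda_{\max}(\Delta_D)$. Therefore

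$$|\mu(x_*)-\mu_S(x_*)|=|\alpha^\top A^{-1}(A-B)B^{-1}\tilde y|\le c\,\|A^{-1}\alpha\|_2\,\|y\|_2\,\lambda_{\max}(\Delta_D).\qquad\square$$

## C Predictive Variance Estimation using Sketching

*Proof of Theorem 2.* We have $\operatorname{Var}(x_*)-\operatorname{Var}_S(x_*)=\alpha^\top(B^{-1}-A^{-1})\alpha$. By (11) and Cauchy–Schwarz,

$$0\le\alpha^\top(B^{-1}-A^{-1})\alpha\le c\,\alpha^\top\Delta_DA^{-1}\alpha\le c\,\|\alpha^\top\Delta_D\|_2\,\|A^{-1}\alpha\|_2.\qquad\square$$

## D Negative Log Marginal Likelihood Approximation

*Proof of Theorem 3.* We have

$$2\big(\mathcal L(L_\gamma)-\mathcal L(K)\big)=\tilde y^\top(B^{-1}-A^{-1})\tilde y-\log\frac{\det A}{\det B}.$$

By (11), the quadratic term lies between $0$ and $c\,\|y\|_2^2\,\lambda_{\max}(\Delta_D)/\lambda_{\min}(A)$. By (10) and $\log(1+x)\le x$,

$$0\le\log\frac{\det A}{\det B}\le\log\det(A\Delta_D)=\log\det(I+c\,\Phi\Delta_D)\le c\operatorname{Tr}(\Phi\Delta_D)\le c\operatorname{Tr}(\Delta_D).$$

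The two estimates together give the theorem. $\square$

## E The Parameter Conditions

This appendix is not needed for the proofs above. It explains why the conditions in the Setup have to be stated.

Take $k(x,x')=\kappa\mathbf 1\{x=x'\}$, distinct training inputs, $x_*=x_1$ and $\beta=1$. Then $K=\kappa I$, $k_*=\kappa e_1$, and $p$ is uniform. If index $i$ is drawn $N_i$ times and $w_i=nN_i/m$, then (12) gives

$$K-L_\gamma=\operatorname{diag}\Big(\frac{\gamma\kappa}{\kappa w_i+\gamma}\Big).$$

Here $\Delta_D$ is a multiple of $I$. When that multiple is positive, a violation of the variance bound also violates the mean and NLML bounds, by taking $y$ to be a large multiple of $e_1$.

**Condition (4) does not suffice for small $\gamma$.** Let $\kappa=1$, $n=\lambda=1000$, $t=\delta=1/2$ and $m=77$, so that (4) holds. With probability $0.999^{77}>0.9$ we have $w_1=0$. The variance error is then $\frac1{1000}-\frac1{1001}$ for every $\gamma$, while its claimed bound tends to $0$ as $\gamma\to0$.

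**Condition (4) does not suffice for small $t$.** Let $n=2$, $\lambda=\gamma=1$, $\delta=1/4$, $t=1/100$ and $m=37$, so that (4) holds for every $\kappa$. With probability $1/2$ we have $w_1\le36/37$. The variance error is decreasing in $w_1$, and at $w_1=36/37$ it tends to $37/36$ as $\kappa\to\infty$. Its claimed bound tends to $100/99$, which is smaller.

**The mean and NLML bounds can fail without $\Delta_D\succ0$.** Let $n=1$, $\kappa=5$, $\lambda=1$, $\gamma=10$, $t=1/2$ and $y=1$. Then $D=0$ for every $m$, but $\Delta_D=-3/2$. Both claimed upper bounds are negative.

The variance bound is never negative, so the last example does not affect it. At the value $t=1/2$ that underlies (4), it holds without the positivity assumption.

**Proposition 7.** *Let $t=1/2$ and $\gamma\ge\lambda$, and assume (3). Then the conclusion of Theorem 2 holds whenever $\Delta_D$ exists.*

*Proof.* The law of $S$ does not depend on $\gamma$, so Lemma 5 and (13) apply with $\lambda$ in place of $\gamma$. With probability at least $1-\delta$, they give $VV^\top+\lambda I\succeq\frac12(\Sigma+\lambda I)$. Equivalently,

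$$VV^\top+\gamma I\succeq\tfrac12(\Sigma+\gamma'I),\qquad\text{where }\gamma'=2\gamma-\lambda\ge\gamma.$$

By (12), $A-F\preceq B\preceq A$, where $F=2\gamma\Sigma(\Sigma+\gamma'I)^{-1}$. At an eigenvalue $\sigma$, the diagonal entries of $F$, $A-F$ and $\Delta_D^{-1}$ are respectively

$$f=\frac{2\gamma\sigma}{\sigma+\gamma'},\qquad \nu=\frac{\sigma^2+\lambda\gamma'}{\sigma+\gamma'}>0,\qquad \omega=\sigma+\lambda-\frac{2\gamma\sigma}{\sigma+\gamma}.$$

If $\omega>0$, then $f\le2\gamma$ and $\nu\ge\omega$. If $\omega<0$, then $|\omega|\le\sigma$ and $f/\nu\le2\gamma/\sigma$. In both cases $f/\nu\le2\gamma/|\omega|$. Writing $|\Delta_D|$ for the entrywise absolute value, we obtain

$$0\preceq B^{-1}-A^{-1}\preceq F(A-F)^{-1}A^{-1}\preceq2\gamma\,|\Delta_D|\,A^{-1}.$$

Cauchy–Schwarz now finishes the proof as in Appendix C. $\square$
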